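\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Beta Dyson's Brownian Motions in the Freezing Regime with Arbitrary System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed number $N$ of particles, beta Dyson's Brownian motions are known to converge, as $\beta\to\infty$, to the finite free convolution of the initial data and rescaled Hermite zeros. We show that on bounded time intervals each particle converges at the optimal rate $\beta^{-1/2}$, with constants independent of $N$ and of the initial data. We also compute exactly the worst tail probability, over all initial data, of the error in any permutation-invariant norm. When $N$ varies with $\beta$, all particles converge simultaneously, uniformly in the initial data, if and only if $\beta/\log N\to\infty$. On the scale of the local spacings, the corresponding condition is $\beta/(\log N)^2\to\infty$. Finally, for $\beta\ge2$, each path has a Gaussian approximation with mean error $O(\beta^{-1}(\log\beta)^{3/2})$, uniformly in $N$ and in the initial data.
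\end{abstract}

\section{Introduction}

The Gaussian beta ensemble of size $N$ at inverse temperature $\beta>0$ has density
\begin{equation}\label{GbE}
\frac1{Z_{N,\beta}}\prod_{j<k}(x_k-x_j)^\beta\prod_j e^{-\beta x_j^2/4},\qquad (x_1<\dots<x_N).
\end{equation}
If $N$ is fixed and $\beta\to\infty$, it concentrates at the vector $z^{(H)}$ of zeros of the $N$th probabilist's Hermite polynomial \cite{DE}. Its dynamical counterpart, beta Dyson's Brownian motions, is the ordered solution of
\begin{equation}\label{DBM}
d\lambda_i(t)=\sigma\,db_i(t)+B_i(\lambda(t))\,dt,\quad \lambda_i(0)=a_i,\qquad B_i(x)=\sum_{k\ne i}\frac1{x_i-x_k}.
\end{equation}
Here $\sigma=\sqrt{2/\beta}$, $a_1\le\dots\le a_N$ are deterministic, and $b$ is a standard Brownian motion in $\R^N$. For every $\beta>0$ there is a unique strong solution, and almost surely each $|\lambda_i-\lambda_k|^{-1}$, $i\neq k$, is locally integrable in time \cite{CL}. When $a=0$, the vector $\lambda(1)$ has density \eqref{GbE}.

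Let $\boxplus_N$ be the finite free convolution \cite{MSS}, and put
\[
y(t)=a\boxplus_N\sqrt t\,z^{(H)},\qquad \|f\|_T=\sup_{0\le t\le T}|f(t)|.
\]
Nakano, Trinh and Wang \cite[Theorem 1.1]{NTW} proved a law of large numbers (LLN): for fixed $N$ and $a$, $\|\lambda_i-y_i\|_T\to0$ in probability as $\beta\to\infty$. For fixed $N$ and distinct $a_i$, Andraus and Voit \cite{AV} had obtained the rate $\beta^{-1/2}$, and Voit and Woerner \cite{VW} a functional central limit theorem (CLT). Finite free convolutions also arise as freezing limits in the work of Gorin and Marcus \cite{GM}. Gorin and Kleptsyn \cite{GK} let $N$ grow after the limit $\beta\to\infty$ has been taken.

Other results allow large $N$ at finite $\beta$. For fixed $\beta\ge1$ and initial data that are bounded after scaling, the particles have been compared with the free convolution: Huang and Landon \cite{HL} proved rigidity up to polylogarithmically many indices, and Huang and Xu \cite{HX} proved confinement near the support. For $\beta\ge2$, Wu \cite{Wu} bounded $\lambda_i(t)-\Ex\lambda_i(t)$ independently of $N$ and $a$. That estimate does not locate the mean.

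The aim of this paper is to remove the restriction on $N$ from the LLN. Throughout, $C$ and $c$ are positive absolute constants, which may change from line to line. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $N\ge1$, $\beta>0$, $T>0$, all initial data $a$, every index $i$ and every $r\ge1$,
\begin{equation}\label{main}
\Prob\Big(\|\lambda_i-y_i\|_T\ge r\sqrt{\frac{2T}\beta}+\frac{4\sqrt T}{3\beta}\Big)\le Cr^8e^{-r^2/2}.
\end{equation}
Moreover, $|\Ex\lambda_i(t)-y_i(t)|\le 4\sqrt t/(3\beta)$ for all $t\ge0$.
\end{theorem}

The case $N=1$ shows that the rate $\beta^{-1/2}$ and the exponent $r^2/2$ are optimal. The order of the bias as $\beta\to\infty$ is optimal too: for $N=2$ and $a=0$,
\begin{equation}\label{bias}
\Ex\lambda_2(t)-y_2(t)=\sqrt{t/\beta}\,\Ex\chi_{\beta+1}-\sqrt t\sim\frac{\sqrt t}{4\beta}.
\end{equation}

For the whole configuration, the worst case is exactly that of independent Brownian motions.

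\begin{theorem}\label{thm:norm}
Let $|\cdot|_*$ be a norm on $\R^N$ that is invariant under permutations of the coordinates. For all $\beta,T,\varepsilon>0$,
\[
\sup_a\Prob\Big(\sup_{t\le T}|\lambda(t)-y(t)|_*>\varepsilon\Big)=\Prob\Big(\sup_{t\le T}|\sigma b(t)|_*>\varepsilon\Big).
\]
\end{theorem}

When $N$ is large, the points $y_i(t)$ may be very close to one another, so we also compare the error with the local spacing. For $N\ge2$ and $t>0$, let
\[
\delta_i(t)=\min_{k\ne i}|y_i(t)-y_k(t)|,\qquad \kappa_i(t)=1+\frac t{\delta_i(t)^2},\qquad \ell_i(t)=\sqrt{\frac t{\kappa_i(t)}}.
\]
Thus $\ell_i(t)$ equals $\min\{\delta_i(t),\sqrt t\}$ up to a factor $\sqrt2$. We will see that $\kappa_i(t)\le N$. Set
\[
\mathcal E=\max_i\sup_{0<t\le T}\sqrt{\frac tT}\,\frac{|\lambda_i(t)-y_i(t)|}{\ell_i(t)}.
\]

\begin{theorem}\label{thm:local}
For all $N\ge2$, $\beta,t,T>0$, all $a$ and $i$, and $0<r\le1$,
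\begin{align}
\Prob\big(|\lambda_i(t)-y_i(t)|\ge r\ell_i(t)\big)&\le4\exp\Big(-\frac{\beta r^2}{144\log(1+\kappa_i(t))}\Big),\label{local1}\\
\Prob(\mathcal E\ge r)&\le CN^5\exp\Big(-\frac{c\beta r^2}{\log N}\Big).\label{local2}
\end{align}
\end{theorem}

Together with matching lower bounds, these estimates determine how fast $N$ may grow. We say that a random quantity \emph{vanishes uniformly} if, for each $\varepsilon>0$, the probability that it exceeds $\varepsilon$ tends to zero uniformly in $a$ and $i$.

\begin{theorem}\label{thm:regimes}
Fix $T>0$, and let $\beta\to\infty$ with $N=N(\beta)\ge2$ arbitrary.
\begin{enumerate}[label=\rm(\roman*)]
\item $\|\lambda_i-y_i\|_T$ always vanishes uniformly.
\item $\max_i\|\lambda_i-y_i\|_T$ vanishes uniformly if and only if $\beta/\log N\to\infty$.
\item $|\lambda_i(T)-y_i(T)|/\ell_i(T)$ vanishes uniformly if and only if $\beta/\log N\to\infty$.
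\item $\mathcal E$ vanishes uniformly if and only if $\beta/(\log N)^2\to\infty$.
\end{enumerate}
\end{theorem}

The necessity statements concern the worst initial data. For the ensemble \eqref{GbE}, Ameur, Marceca and Romero \cite{AMR} found the threshold $\beta\gtrsim\log N$ for a different property, a form of equidistribution. At fixed $\beta$, in regions where the particles are dense, rigidity estimates such as those of \cite{HL} are finer than \eqref{main}, and our results do not replace them.

The proof in \cite{NTW} goes through elementary symmetric polynomials and the continuity of roots. We apply It\^o's formula to the roots themselves. The new ingredient is a set of bounds, free of $N$, on their derivatives with respect to the initial data.

Section~\ref{sect:FFC} proves those bounds. Section~\ref{sect:LLN} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:norm}, and Section~\ref{sect:local} those of Theorems~\ref{thm:local} and~\ref{thm:regimes}. In Section~\ref{sect:CLT} we establish a CLT for each particle that is uniform in $N$ and $a$. An appendix gives a lower bound for the fluctuations of \eqref{GbE}.

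\section{Finite free convolution as a function of the initial data}\label{sect:FFC}

For $x\in\R^N$, not necessarily ordered, let $p_x(z)=\prod_j(z-x_j)$. Convolution with a Hermite polynomial is the backward heat flow (see \cite{MSS} or \cite[Appendix B]{NTW}). That is, $Y(t,x):=x\boxplus_N\sqrt t\,z^{(H)}$ is the ordered vector of roots of
\[
P(z)=e^{-t\partial_z^2/2}p_x(z).
\]
In particular, $y(t)=Y(t,a)$ and $Y(t+s,x)=Y(t,Y(s,x))$.

Fix $t>0$ and an index $j$. Let $Q$ be the polynomial defined like $P$ with $x_j$ omitted, and let $w_1,\dots,w_{N-1}$ be its roots. The operator identity $e^{-t\partial_z^2/2}z=(z-t\partial_z)e^{-t\partial_z^2/2}$ gives $P=(z-x_j)Q-tQ'$, or
\begin{equation}\label{rec}
\frac{P(z)}{Q(z)}=z-x_j-t\sum_m\frac1{z-w_m}.
\end{equation}
This is a special case of the Heilmann--Lieb recursion for matching polynomials \cite{HeL}. If the $w_m$ are real and distinct, the right-hand side increases from $-\infty$ to $\infty$ on each of the $N$ intervals they determine. By induction on $N$, we get
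\[
Y_1<w_1<Y_2<\dots<w_{N-1}<Y_N.
\]
Hence $Y$ is smooth on $(0,\infty)\times\R^N$. It is also continuous up to $t=0$.

Implicit differentiation gives the forward and backward equations
\begin{equation}\label{flow}
\partial_tY_i=B_i(Y),\qquad \partial_tY_i=\sum_jB_j(x)\,\partial_jY_i,
\end{equation}
where $\partial_j=\partial/\partial x_j$, and the second equation requires distinct $x_j$. The first follows from $\partial_tP=-P''/2$. The second follows from $\sum_jB_j(x)\partial_jp_x=-p_x''/2$, an identity between polynomials of degree less than $N$ that agree at each $x_k$.

Write
\[
J_{ij}=\partial_jY_i,\qquad J_i=(J_{ij})_{j=1}^N,\qquad D_i=\sum_{k\ne i}(Y_i-Y_k)^{-2}.
\]
We use $|\cdot|$ for the Euclidean norm and $\Delta$ for the Laplacian in $x$.

\begin{lemma}\label{lem:J}
For $t>0$ and $x\in\R^N$, the matrix $J$ is doubly stochastic with positive entries. For all $i,j,k$,
\begin{enumerate}[label=\rm(\roman*)]
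\item $J_{ij}\le(1+tD_i)^{-1}$, and consequently $1+tD_i\le N$;
\item $|\partial_jJ_{ij}|\le2t^{-1/2}\big(J_{ij}(1-J_{ij})\big)^{3/2}$;
\item $|\partial_kJ_{ij}|\le4t^{-1/2}J_{ik}J_{ij}^{1/2}$;
\item $|\partial_tJ_{ij}|\le1/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows of $J$ sum to one because $Y$ commutes with translations by multiples of $(1,\dots,1)$. The columns sum to one because $\sum_iY_i=\sum_jx_j$.

Fix $i,j$, and put $\rho_m=1/(Y_i-w_m)$ and $S=\sum_m\rho_m^2$. By \eqref{rec}, $Y_i-x_j=t\sum_m\rho_m$. The $w_m$ do not depend on $x_j$, so differentiation yields
\begin{equation}\label{Jformula}
J_{ij}=\frac1{1+tS},\qquad J_{ik}=tJ_{ij}\sum_m\rho_m^2\,\partial_kw_m\quad(k\ne j).
\end{equation}
Thus $J_{ij}>0$. The same fact in degree $N-1$ gives $\partial_kw_m\ge0$. Interlacing gives $S\ge D_i$, which proves the first claim of (i). Summing that claim over $j$ proves the second.

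Differentiating the first formula in \eqref{Jformula}, we obtain, for every $k$,
\[
\partial_kJ_{ij}=2tJ_{ij}^2\sum_m\rho_m^3\,(J_{ik}-\partial_kw_m).
\]
Note that
\[
|\rho_m|\le\sqrt S,\qquad tSJ_{ij}=1-J_{ij},\qquad J_{ij}\sqrt S=\sqrt{J_{ij}(1-J_{ij})/t}.
\]
For $k=j$ these relations give (ii), and hence (iii). For $k\ne j$, the positivity of $\partial_kw_m$ and the second formula in \eqref{Jformula} give
\[
|\partial_kJ_{ij}|\le2J_{ij}\sqrt S\,\big((1-J_{ij})J_{ik}+J_{ik}\big),
\]
which implies (iii).

For (iv), the forward equation shows that
\begin{equation}\label{dtJ}
\partial_tJ_{ij}=\sum_{k\ne i}\frac{J_{kj}}{(Y_i-Y_k)^2}-D_iJ_{ij}.
\end{equation}
By (i), $0\le D_iJ_{ij}\le1/t$. Since $\partial_jP=-Q$, we have $Q/P=\sum_kJ_{kj}/(z-Y_k)$. On the other hand, \eqref{rec} gives
\[
(P/Q)(Y_i+h)=f_1h+f_2h^2+f_3h^3+\cdots,\qquad f_1=1/J_{ij},\quad f_3=t\sum_m\rho_m^4.
\]
Comparing the coefficients of $h$ in $(Q/P)(Y_i+h)$, we find
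\[
0\le\sum_{k\ne i}\frac{J_{kj}}{(Y_i-Y_k)^2}=\frac{f_3}{f_1^2}-\frac{f_2^2}{f_1^3}\le tS^2J_{ij}^2\le\frac1t.
\]
So \eqref{dtJ} is a difference of two numbers in $[0,1/t]$.
\end{proof}

The maximum of $v^{1/2}(1-v)^{3/2}$ on $[0,1]$ is $3\sqrt3/16<1/3$. Since $\sum_jJ_{ij}=1$, we conclude that
\begin{equation}\label{key}
|J_i|^2\le\max_jJ_{ij}\le1,\qquad |\Delta Y_i|\le\frac2{\sqrt t}\min\Big\{\frac13,\ \max_jJ_{ij}^{1/2}\Big\}.
\end{equation}

\section{Law of large numbers for arbitrary system size}\label{sect:LLN}

From now on, $u=\lambda-y$. The process $\lambda(Tt)/\sqrt T$ solves \eqref{DBM} with initial data $a/\sqrt T$ and a rescaled Brownian motion, and $y$ scales in the same way. We may therefore take $T=1$ in the proofs. We often use the exponential martingale inequality: a continuous martingale that starts at zero and has quadratic variation at most $v$ reaches absolute value $r$ with probability at most $2e^{-r^2/(2v)}$.

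\subsection{A single particle}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first writes $u_i(t)$ as a stochastic integral plus a bounded error, by an interpolation of It\^o--Alekseev--Gr\"obner type (cf.\ \cite{HHJM}). That integral is not a martingale in $t$, and the second lemma controls its oscillation.

\begin{lemma}\label{lem:Ito}
Fix $t>0$ and let $Z(s)=Y(t-s,\lambda(s))$ for $0\le s\le t$. Then $Z(0)=y(t)$, $Z(t)=\lambda(t)$, and
\begin{equation}\label{dZ}
dZ_i(s)=\sigma J_i(t-s,\lambda(s))\cdot db(s)+\frac1\beta\Delta Y_i(t-s,\lambda(s))\,ds.
\end{equation}
In particular, with $M_i(t)=\int_0^tJ_i(t-s,\lambda(s))\cdot db(s)$,
\begin{equation}\label{decomp}
|u_i(t)-\sigma M_i(t)|\le\frac{4\sqrt t}{3\beta}\quad\text{almost surely}.
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula on $[0,t)$. The coordinates of $\lambda(s)$ are distinct for almost every $s$, so the backward equation in \eqref{flow} cancels the drift of $\lambda$. The bounds \eqref{key} and the continuity of $Y$ allow us to let $s\uparrow t$. Finally, $\int_0^t\frac23(t-s)^{-1/2}ds=\frac43\sqrt t$.
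\end{proof}

\begin{lemma}\label{lem:osc}
Let $x(s)$ be a continuous adapted process in $\R^N$, and let $X(t)=\int_0^tJ_i(t-s,x(s))\cdot db(s)$. Then $X$ has a continuous version. For every interval $I\subset[0,1]$ of length $h$ and every $r>0$,
\[
\Prob\Big(\sup_{s,t\in I}|X(t)-X(s)|\ge r\Big)\le Ce^{-cr^2/\sqrt h}.
\]
\end{lemma}

\begin{proof}
Two probability vectors are at $\ell^1$-distance at most $2$. Hence Lemma~\ref{lem:J}(iv) gives
\[
|J_i(\tau+h,x)-J_i(\tau,x)|^2\le2\log(1+h/\tau)\le2\sqrt{h/\tau}.
\]
For $t+h\le1$, the increment $X(t+h)-X(t)$ is therefore the final value of a martingale with quadratic variation at most $h+\int_0^12\sqrt{h/\tau}\,d\tau\le5\sqrt h$. So $X$ has sub-Gaussian increments for the metric $C|t-s|^{1/4}$, and Kolmogorov's criterion gives a continuous version. In this metric, both the diameter and the entropy integral of $I$ are at most $Ch^{1/4}$. The estimate is then the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver}.
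\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the mean follows from \eqref{decomp}. With the continuous version of $M_i$, inequality \eqref{decomp} holds simultaneously for all $t$. By \eqref{key}, $\Prob(|M_i(t)|\ge v)\le2e^{-v^2/2}$ for $t\le1$ and $v\ge0$.

Divide $[0,1]$ into $m$ equal intervals and allow an oscillation $1/r$ on each. Lemma~\ref{lem:osc} gives
\[
\Prob(\|M_i\|_1\ge r)\le2me^{-(r-1/r)^2/2}+Cme^{-c\sqrt m/r^2}.
\]
For $m=\lceil C_1r^8\rceil$ with $C_1$ a large absolute constant, the right-hand side is at most $Cr^8e^{-r^2/2}$.
\end{proof}

\subsection{The whole configuration}

We first show that distant groups of particles decouple.

\begin{lemma}\label{lem:blocks}
Fix $N$ and $\beta$. Split $\{1,\dots,N\}$ into consecutive blocks, and set $a_j=lL$ for $j$ in the $l$th block. Let $\tilde\lambda$ consist of the independent solutions of \eqref{DBM} for the separate blocks, started at zero and driven by $b$. Let $\tilde y$ consist of their freezing limits. As $L\to\infty$ through the integers, $\lambda-a\to\tilde\lambda$ almost surely and $y-a\to\tilde y$, uniformly on $[0,1]$.
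\end{lemma}

\begin{proof}
The function $v=\lambda-a-\tilde\lambda$ is absolutely continuous, and $v(0)=0$. A pair $j<k$ in the same block contributes
\[
-\frac{2(v_j-v_k)^2}{(\lambda_j-\lambda_k)(\tilde\lambda_j-\tilde\lambda_k)}\le0
\]
to the derivative of $|v|^2$. Suppose that $L\ge4(1+\sup_{t\le1}|\tilde\lambda(t)|)$. As long as $|v|\le1$, different blocks are at distance at least $L/2$, and so $\frac d{dt}|v|^2\le4N^{3/2}/L$. For large $L$ it follows that $|v|^2\le4N^{3/2}/L$ on all of $[0,1]$. The same argument applies to $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
As in the coupling method of \cite{BEYY}, the difference $u$ solves a discrete parabolic equation,
\begin{equation}\label{du}
du_j=\sigma\,db_j-\sum_{k\ne j}c_{jk}(u_j-u_k)\,dt,\qquad c_{jk}=\frac1{(\lambda_j-\lambda_k)(y_j-y_k)}>0.
\end{equation}
For $\tau>0$ and $|v|_*<\varepsilon$, let
\[
\Phi(\tau,v)=\Prob\Big(\sup_{s\le\tau}|v+\sigma b(s)|_*<\varepsilon\Big).
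\]
This function is positive and smooth, and $\partial_\tau\Phi=\beta^{-1}\Delta\Phi$. Comparison with a supporting half-space shows that, for fixed $\tau$, it tends to zero uniformly as $|v|_*\uparrow\varepsilon$.

The function $\Phi$ is also log-concave in $v$. Indeed, marginals of log-concave functions are log-concave \cite{Pre}, which proves the analogous claim for finitely many times and a closed ball. One then refines the set of times and lets the radius increase to $\varepsilon$. Since $\Phi$ is unchanged when $v_j$ and $v_k$ are exchanged, log-concavity implies
\[
(\partial_j\Phi-\partial_k\Phi)(v_j-v_k)\le0.
\]

Let $\eta>0$. By \eqref{du}, the drift of $\Phi(1+\eta-t,u(t))$ is
\[
-\sum_{j<k}c_{jk}(u_j-u_k)(\partial_j\Phi-\partial_k\Phi)\ge0.
\]
Stopping at time $1$, or when $|u|_*$ first reaches $\varepsilon'<\varepsilon$, we get
\[
\Phi(1+\eta,0)\le\Prob\Big(\sup_{t\le1}|u(t)|_*<\varepsilon\Big)+\sup_{|v|_*=\varepsilon'}\Phi(\eta,v).
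\]
Let $\varepsilon'\uparrow\varepsilon$ and then $\eta\downarrow0$. As $\varepsilon$ is arbitrary, $\sup_{t\le1}|u(t)|_*$ is stochastically dominated by $\sup_{t\le1}|\sigma b(t)|_*$. This is one inequality.

For the other, use Lemma~\ref{lem:blocks} with blocks of size one. Then $u\to\sigma b$ uniformly, almost surely, and Fatou's lemma applies.
\end{proof}

For the maximum norm we obtain, for all $a$, $T$ and $\varepsilon$,
\begin{equation}\label{max}
\Prob\Big(\max_i\|u_i\|_T>\varepsilon\Big)\le2Ne^{-\beta\varepsilon^2/(4T)}.
\end{equation}

\section{Law of large numbers on the scale of the spacings}\label{sect:local}

\subsection{Deviation estimates}

By Lemma~\ref{lem:J}(i), a root with a close neighbor depends only weakly on each initial coordinate. This reduces both terms in \eqref{dZ}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\underline{Step 1} (One particle at one time).
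Write $\delta,\kappa,\ell$ for $\delta_i(t),\kappa_i(t),\ell_i(t)$, and put $\Lambda=\log(1+\kappa)$. Choose $i'$ with $|y_i(t)-y_{i'}(t)|=\delta$. Stop the process $Z$ of Lemma~\ref{lem:Ito} as soon as $|Z_k-y_k(t)|=r\ell$ for some $k\in\{i,i'\}$.

Since $r\ell\le\delta$, we have $|Z_i-Z_{i'}|\le3\delta$ up to that time. For $k\in\{i,i'\}$ and $\tau=t-s$, Lemma~\ref{lem:J}(i) then gives
\[
\max_jJ_{kj}(\tau,\lambda(s))\le\frac1{1+\tau/(9\delta^2)}\le\frac9{1+\tau/\ell^2},
\]
where we used $\ell^{-2}=t^{-1}+\delta^{-2}$. By \eqref{key}, the quadratic variation of the stopped process $Z_k$ is at most
\[
\frac2\beta\int_0^t\frac{9\,d\tau}{1+\tau/\ell^2}=\frac{18\ell^2\Lambda}\beta,
\]
and the total variation of its drift is at most
\[
\frac6\beta\int_0^t\frac{d\tau}{\sqrt{\tau(1+\tau/\ell^2)}}=\frac{12\ell}\beta\operatorname{arsinh}\sqrt\kappa\le\frac{18\ell\Lambda}\beta.
\]
If $\beta r\ge36\Lambda$, the event $|u_i(t)|\ge r\ell$ forces one of the two stopped martingales to reach absolute value $r\ell/2$. This proves \eqref{local1} in that case. If $\beta r<36\Lambda$, the right-hand side of \eqref{local1} exceeds one.

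\underline{Step 2} (A grid of times).
For $T=1$ we have $\mathcal E=\max_i\sup_t\sqrt{\kappa_i(t)}\,|u_i(t)|$, and $\kappa_i(t)\le N$ by Lemma~\ref{lem:J}(i). Let $h=N^{-4}$, and let $s$ range over the multiples of $h$ in $[1/N,1]$. Consider the event that, for all $i$ and all such $s$,
\begin{gather*}
\|u_i\|_{1/N}\le\frac r{\sqrt N},\qquad\sqrt{\kappa_i(s)}\,|u_i(s)|\le r,\\
\sup_{\tau\le h}|\lambda_i(s+\tau)-Y_i(\tau,\lambda(s))|\le\frac r{\sqrt N}.
\end{gather*}
By \eqref{max}, \eqref{local1} and the Markov property, its complement has probability at most $CN^5e^{-c\beta r^2/\log N}$. We show that $\mathcal E\le8r$ on this event. Replacing $r$ by $r/9$ then gives \eqref{local2}. Times $t\le1/N$ are covered by the first condition.

\underline{Step 3} (Between grid points).
Let $v(\tau)=Y(\tau,\lambda(s))-y(s+\tau)$ for $0\le\tau\le h$. As $J$ is stochastic, $\max_i|v_i(\tau)|\le\max_i|u_i(s)|\le r$. The function $v$ solves \eqref{du} without noise and with $Y(\tau,\lambda(s))$ in place of $\lambda$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:J}(i),
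\[
|v_i'(\tau)|\le2r\sqrt{N/\tau}\sqrt{N/s}\le2rN^{3/2}\tau^{-1/2}.
\]
Thus $|v_i(\tau)-u_i(s)|\le4r/\sqrt N$, and so $|u_i(s+\tau)-u_i(s)|\le5r/\sqrt N$.

It remains to compare the weights. For $k\neq i$ and $t\ge1/N$, the same two tools give
\[
\Big|\frac d{dt}\log|y_i-y_k|\Big|=\Big|\frac2{(y_i-y_k)^2}-\sum_{l\ne i,k}\frac1{(y_i-y_l)(y_k-y_l)}\Big|\le\frac{3N}t\le3N^2.
\]
Hence $\kappa_i(s+\tau)\le2e^{6/N^2}\kappa_i(s)\le9\kappa_i(s)$. Therefore $\sqrt{\kappa_i(s+\tau)}\,|u_i(s+\tau)|\le3r+5r$, as required.
\end{proof}

\subsection{Sharp conditions on the system size}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
Part (i) follows from \eqref{main}. Sufficiency in (ii), (iii) and (iv) follows from \eqref{max}, \eqref{local1} and \eqref{local2}, respectively. For necessity, pass to a sequence along which the relevant ratio is at most a constant $K$. Along it, $N\to\infty$.

(ii) Let $q=\Prob(|\sigma b_1(1)|>\varepsilon)\ge ce^{-\beta\varepsilon^2/2}$. If $K\varepsilon^2\le1$, then $q\ge cN^{-1/2}$. By Theorem~\ref{thm:norm},
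\[
\sup_a\Prob\Big(\max_i\|u_i\|_1>\varepsilon\Big)\ge1-(1-q)^N\to1.
\]

(iii) Take $a=0$ and apply Lemma~\ref{lem:shift} with $n=N$. For a small fixed $r$, depending on $K$, we have $\eta\ge1/2$. For the index $p$ of that lemma, $\Prob(|u_p(1)|\ge r\ell_p(1))\ge2/5$.

(iv) Let $n=\lfloor\sqrt N\rfloor$. Form $n$ blocks of size $n$, and put any remaining particles in one more block. In Lemma~\ref{lem:blocks}, the lengths $\ell_j(1)$ in the first $n$ blocks converge to those of the system of size $n$ started at zero. Independence of the limiting blocks and Lemma~\ref{lem:shift} give
\[
\inf_a\Prob(\mathcal E\le r/2)\le(1+2\eta)^{-n},\qquad\eta=e^{-C\beta r^2/\log n}.
\]
Since $\beta\le9K(\log n)^2$ for large $N$, a small fixed $r$ makes $\eta\ge n^{-1/2}$. The bound then tends to zero.
\end{proof}

\section{Central limit theorem}\label{sect:CLT}

Define the centered Gaussian process
\[
\xi_i(t)=\int_0^tJ_i(t-s,y(s))\cdot db(s),
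\]
taking the continuous version from Lemma~\ref{lem:osc}. It does not depend on $\beta$. If the $a_i$ are distinct, then by \eqref{dtJ} and variation of constants, $\xi$ solves
\[
d\xi_i=db_i-\sum_{k\ne i}\frac{\xi_i-\xi_k}{(y_i-y_k)^2}\,dt,\qquad\xi(0)=0.
\]
This is the limiting process of \cite{VW}. The next theorem allows coinciding $a_i$ and arbitrary $N$.

\begin{theorem}\label{thm:CLT}
For $\beta\ge2$ and all $N$, $a$, $i$ and $T$,
\[
\Ex\big\|\lambda_i-y_i-\sqrt{2/\beta}\,\xi_i\big\|_T\le C\sqrt T\,\frac{(\log\beta)^{3/2}}\beta.
\]
\end{theorem}

We need to replace $\lambda(s)$ by $y(s)$ in the integrand of $M_i$. A Lipschitz bound on $J_i$ is not enough, because even $\max_k|u_k(s)|$ can grow with $N$. We use monotonicity instead.

\begin{lemma}\label{lem:Jdiff}
For $\beta\ge2$, $q\ge2$, $0<s\le1$ and $\tau>0$,
\[
\big(\Ex|J_i(\tau,\lambda(s))-J_i(\tau,y(s))|^q\big)^{1/q}\le C\sqrt q\,\min\{1,(\beta\tau)^{-1/2}\}.
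\]
\end{lemma}

\begin{proof}
Since $|J_i|\le1$, we may assume that $\tau\ge1/\beta$. Lemma~\ref{lem:J}(iii) gives $|\partial_kJ_i|\le4\tau^{-1/2}J_{ik}$. If $x\le x'$ coordinatewise, integration along the segment yields
\[
|J_i(\tau,x')-J_i(\tau,x)|\le4\tau^{-1/2}\big(Y_i(\tau,x')-Y_i(\tau,x)\big).
\]
Let $\phi(v)=\sqrt{v^2+1/\beta}$ and $x_k^*=y_k(s)+\phi(x_k-y_k(s))$, so that $x^*$ dominates both $x$ and $y(s)$. With $F_0(x)=Y_i(\tau,x)$ and $F_1(x)=Y_i(\tau,x^*)$, we obtain
\begin{equation}\label{mono}
|J_i(\tau,x)-J_i(\tau,y(s))|\le4\tau^{-1/2}\big(2F_1(x)-F_0(x)-F_0(y(s))\big).
\end{equation}
By translation, $F_1(y(s))=F_0(y(s))+\beta^{-1/2}$.

Let $F$ be $F_0$ or $F_1$. As $|\phi'|\le1$ and $0\le\phi''\le\sqrt\beta$, there is a probability vector $\pi=\pi(x)$, namely $J_i(\tau,x)$ or $J_i(\tau,x^*)$, such that
\[
|\partial_kF|\le\pi_k,\qquad|\partial_j\partial_kF|\le(4\tau^{-1/2}+\sqrt\beta)\pi_k\le5\sqrt\beta\,\pi_k.
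\]
Apply It\^o's formula to $F(Z)$, where $Z$ is the process of Lemma~\ref{lem:Ito} with final time $s$. The martingale part has quadratic variation at most $2/\beta$. The drift of $Z$ contributes at most $4/(3\beta)$ in absolute value. The second-order term is the time integral of $\beta^{-1}\sum_{j,k}(JJ^\top)_{jk}\,\partial_j\partial_kF$, with $J$ evaluated as in \eqref{dZ}. Because $JJ^\top$ is doubly stochastic, its absolute value is at most $5\beta^{-1/2}$. Hence
\[
\big(\Ex|F(\lambda(s))-F(y(s))|^q\big)^{1/q}\le C\sqrt{q/\beta}.
\]
Now use \eqref{mono} at $x=\lambda(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
Let $X=M_i-\xi_i$. For continuous martingales and $q\ge2$, the Burkholder--Davis--Gundy inequality holds in $L^q$ with constant $C\sqrt q$ \cite{CK}. Together with Minkowski's inequality and Lemma~\ref{lem:Jdiff}, it gives, for $t\le1$,
\[
(\Ex|X(t)|^q)^{1/q}\le Cq\Big(\int_0^1\min\Big\{1,\frac1{\beta\tau}\Big\}d\tau\Big)^{1/2}\le Cq\sqrt{\frac{\log\beta}\beta}.
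\]
Take $m=\lceil\beta^2\rceil$ and $q=2+\log m$. Since $m^{1/q}\le e$,
\[
\Ex\max_{1\le l\le m}|X(l/m)|\le C(\log\beta)^{3/2}\beta^{-1/2}.
\]
By Lemma~\ref{lem:osc}, applied to $M_i$ and to $\xi_i$, the largest oscillation of $X$ on the $m$ grid intervals has mean at most $Cm^{-1/4}\sqrt{\log m}$. Thus $\Ex\|X\|_1\le C(\log\beta)^{3/2}\beta^{-1/2}$, and \eqref{decomp} finishes the proof.
\end{proof}

\begin{remark}
By \eqref{bias}, the power $\beta^{-1}$ cannot be improved. We do not know whether the logarithmic factor is needed.
\end{remark}

\appendix
\section{A lower bound for fluctuations of Gaussian beta ensembles}

Let $X$ have the density $f$ in \eqref{GbE} with $n\ge2$ particles. Write $z_j=y_j(1)$ and $\ell_j=\ell_j(1)$ for the system of size $n$ with $a=0$, so that the $z_j$ are the Hermite zeros. We translate the configuration in two opposite directions, as in Pfister's proof of the Mermin--Wagner theorem \cite{Pf}.

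\begin{lemma}\label{lem:shift}
There are absolute constants $C$ and $r_0>0$ with the following property. For $n\ge2$ and $\beta\ge3$ there is an index $p$ such that, for $0<r\le r_0$ and $\eta=e^{-C\beta r^2/\log n}$,
\begin{align*}
\Prob(|X_p-z_p|<r\ell_p)&\le\frac1{10}+\frac1{1+2\eta},\\
\Prob(|X_j-z_j|<r\ell_j\text{ for all }j)&\le\frac1{1+2\eta}.
\end{align*}
\end{lemma}

\begin{proof}
\underline{Step 1} (Choice of $p$).
For $1\le j,p\le n$ and $x_1<\dots<x_n$, set
\[
\psi_j^p=\log\frac n{1+|j-p|},\quad G_p(x)=\sum_{j<k}\frac{(\psi_j^p-\psi_k^p)^2}{(x_j-x_k)^2},\quad W(x)=\sum_{j\ne k}\frac1{(x_j-x_k)^2}.
\]
Then $|\psi^p|^2\le2n\int_0^1\log^2v\,dv=4n$. Let $d=k-j>0$. Each value of $\min\{|j-p|,|k-p|\}$ is attained by at most four indices $p$, so
\[
\sum_p(\psi_j^p-\psi_k^p)^2\le4\int_0^\infty\log^2(1+d/v)\,dv=Cd.
\]
Jensen's inequality gives $(x_k-x_j)^{-2}\le d^{-3}\sum_{l=j}^{k-1}(x_{l+1}-x_l)^{-2}$. For a given $d$, each $l$ occurs in at most $d$ of these sums. Summing $1/d$ over $d<n$, we get
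\[
\sum_pG_p(x)\le CW(x)\log n.
\]

Lemma~\ref{lem:J}(i) gives $W(z)\le n^2$. To bound $\Ex W(X)$, use the identities
\[
\nabla\log f=\beta(B-x/2),\qquad|B|^2=-\operatorname{div}B=W,\qquad x\cdot B=n(n-1)/2.
\]
The field $fB$ vanishes on the boundary of the chamber, so $\int\operatorname{div}(fB)\,dx=0$. This reads $(\beta-1)\Ex W(X)=\beta n(n-1)/4$, and hence $\Ex W(X)\le n^2$.

The classical bound $|z_j|\le2\sqrt n$ gives $\sum_p\ell_p\le2(z_n-z_1)\le8\sqrt n$. Averaging over $p$, we find an index with
\[
\sqrt n\,\ell_p+\frac{G_p(z)+\Ex G_p(X)}{n\log n}\le C_0,
\]
where $C_0$ is an absolute constant.

\underline{Step 2} (Translation).
Define
\[
A=\{x_1<\dots<x_n:\ |x_p-z_p|<r\ell_p,\ G_p(x)\le10C_0n\log n\},\qquad h=\frac{2r\ell_p}{\log n}\psi^p.
\]
As $h_p=2r\ell_p$, the sets $A-h$, $A$ and $A+h$ are disjoint. For $x\in A$, put $\theta_{jk}=(h_j-h_k)/(x_j-x_k)$. If $r_0$ is small, then
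\[
|h|^2+\sum_{j<k}\theta_{jk}^2\le\frac{Cr^2}{\log n}\le\frac12.
\]
So $x\pm h$ are ordered. Since $1-v\ge e^{-2v}$ on $[0,1/2]$,
\[
f(x+h)f(x-h)=f(x)^2e^{-\beta|h|^2/2}\prod_{j<k}(1-\theta_{jk}^2)^\beta\ge\eta^2f(x)^2.
\]
Therefore $f(x+h)+f(x-h)\ge2\eta f(x)$ on $A$. Integration over $A$ gives $(1+2\eta)\Prob(X\in A)\le1$.

The first claim now follows from Markov's inequality for $G_p(X)$. For the second, take $r_0\le1/4$. If $|x_j-z_j|<r\ell_j$ for all $j$, then $|x_j-x_k|\ge|z_j-z_k|/2$ for all $j,k$. Thus $G_p(x)\le4G_p(z)$, and so $x\in A$.
\end{proof}

\end{document}
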